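\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,numbers]{natbib}

\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}

\title{A Short Existence Proof of Pure Bayesian Nash Equilibrium for Finite-Action Uniform Multigames with Independent Continuous Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider normalized uniform multigames: Bayesian games in which each agent's payoff is linear in its own type, a point of a simplex. Each agent's prior is assumed to have a density and not to depend on that agent's type. For two actions, Huot and Edalat obtain a pure Bayesian Nash Equilibrium if there is a mixed equilibrium with non-zero threshold vectors, or if every agent has a strictly dominant action in some local game. We give one short proof of both statements, which needs neither condition. We index a family of pure strategies by the unit ball and apply Brouwer's theorem once, to an explicit map. The proof has no mixed strategies and no purification step. Applied to pairs of actions, the same argument covers all finite action sets.
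\end{abstract}

\section{Introduction}

When agents have continuously distributed private information, the variation in their types can take the place of randomization. The usual proof of this has two stages: find a mixed equilibrium, then \textit{purify} it. For payoffs that are linear in the type, we replace the two stages by a single fixed point among pure strategies. Besides dominated convergence, the only theorem we quote is the following.

\begin{thm}[Brouwer \citep{brouwer}]\label{thm:brouwer}
A continuous map from a nonempty compact convex subset of $\R^d$ into itself has a fixed point.
\end{thm}

\subsection{Linear multidimensional Bayesian games}

We work in the model of Huot and Edalat \citep{huot}; see \citep{edalat} for the equivalence between multigames and Bayesian games with linear payoffs. Let $\Sigma=\{\vec x\in[0,1]^m \mid x_1+\dots+x_m=1\}$. The index $-i$ refers to the agents other than $i$.

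\begin{dfn}\label{dfn:game}
A normalized uniform multigame with agents $I=\{1,\dots,n\}$ and $m$ local games specifies, for each $i\in I$:
\begin{enumerate}
    \item A finite nonempty set $A_i$ of actions.
    \item For each action profile $a$, the vector $\vec u_i(a)\in\R^m$ of $i$'s payoffs in the local games.
    \item A Borel set $\Theta_i\subseteq\Sigma$ of types. Type $\vec\theta_i$ receives the utility $\vec\theta_i\cdot\vec u_i(a)$.
    \item A prior $p_i$, which is a probability measure on $\Theta_{-i}$ that does not depend on $\vec\theta_i$.
\end{enumerate}
The game has {\em continuous type space and continuous prior} if $m\geq2$ and each $p_i$ has a density with respect to Lebesgue measure on $\Sigma^{n-1}$.
\end{dfn}

Item 4 is the only independence we assume. The priors of different agents may disagree, and they need not be product measures.

A \textit{pure strategy} is a Borel map $s_i:\Theta_i\to A_i$, and a \textit{mixed strategy} assigns a lottery over $A_i$ to each type. Against $s_{-i}$, action $a_i$ gives type $\vec\theta_i$ the expected utility $\vec\theta_i\cdot\overline{\vec u}_i(a_i,s_{-i})$, where
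\begin{align}\label{eq:utility}
    \overline{\vec u}_i(a_i,s_{-i}):=\int \vec u_i\big(a_i,s_{-i}(\vec\theta_{-i})\big)\,dp_i(\vec\theta_{-i}).
\end{align}
For mixed strategies, one also averages over the lotteries.

\begin{dfn}
A profile $s$ of pure strategies is a {\em pure Bayesian Nash Equilibrium} if, for every agent $i$ and every type $\vec\theta_i\in\Theta_i$, the action $s_i(\vec\theta_i)$ maximizes $\vec\theta_i\cdot\overline{\vec u}_i(a_i,s_{-i})$ over $a_i\in A_i$.
\end{dfn}

As in \citep{huot}, $G_{m,n,2}$ stands for a game in which every agent has two actions, $C$ and $D$. The \textit{threshold vector} of agent $i$ is then
\begin{align}\label{eq:delta}
    \vec\delta_i:=\overline{\vec u}_i(C,s_{-i})-\overline{\vec u}_i(D,s_{-i}),
\end{align}
so that type $\vec\theta_i$ gains $\vec\theta_i\cdot\vec\delta_i$ by choosing $C$ over $D$.

The main result of \citep{huot} is that a game $G_{m,n,2}$ with continuous type space and continuous prior has a pure Bayesian Nash Equilibrium under either of two conditions:
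\begin{enumerate}
    \item[(A)] Some mixed equilibrium has $\vec\delta_i\neq0$ for all $i$ \citep[Theorem 3]{huot}.
    \item[(B)] Each agent has a local game in which $C$ or $D$ is strictly dominant for it \citep[Theorem 4]{huot}.
\end{enumerate}
In Section~\ref{sec:two} we reach the same conclusion without (A) or (B). In Section~\ref{sec:many} we allow more than two actions, a case that \citep{huot} leaves for future work. The separate results of that paper on finite type spaces are not treated here.

\subsection{Related work}

Huot and Edalat \citep{huot} prove the statement under (A) by altering the given equilibrium on a null set of indifferent types. They deduce the statement under (B) by showing that threshold vectors cannot vanish. This deduction also needs a mixed equilibrium to exist. They quote Nash's theorem for finite games, but a continuum of types calls for a further result, such as the infinite-dimensional fixed-point argument of Milgrom and Weber \citep{milgrom}. The step under (A), taken alone, is already elementary and needs no fixed-point theorem, because it starts from an equilibrium. Our simplification is to the existence argument as a whole, from which both that step and the mixed equilibrium disappear.

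For a common prior with independent atomless types and finite action sets, existence of a pure equilibrium is classical \citep{radner,milgrom}, so our contribution is the proof. The classical route adds to mixed existence a purification theorem based on Lyapunov's convexity theorem \citep{dww}. Rath's direct proof for games with a continuum of players \citep{rath} stays in finite dimension, but uses Kakutani's theorem and the convexity and upper semicontinuity of integrals of correspondences. We need none of these.

Several of our ingredients have precedents. Using Brouwer's theorem when ties have probability zero is standard for randomly perturbed payoffs \citep{harsanyi,mckelvey}. That argument can be adapted to (B), but it loses continuity wherever a threshold vector vanishes, and (A) excludes this only at the given equilibrium. Finite-dimensional descriptions of strategies by cutoffs or hyperplanes appear in \citep{athey} and in sorting models \citep{caplin,gomberg}. Our map \eqref{eq:map} is an analogue for the ball of Nash's map on the simplex \citep{nash}, and Section~\ref{sec:many} uses Copeland's voting rule. The ingredient we have not found in earlier work is the truncation in Definition~\ref{dfn:truncated}, which removes the discontinuity at zero.

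\section{Uniform multigames with two actions}\label{sec:two}

\subsection{General remarks}

Let $m\geq 2$, and let $B$ be the closed Euclidean unit ball of $\R^m$. For $\vec v\neq0$ and $t\in\R$, the sets
\[
    \{\vec x\in\Sigma\mid \vec x\cdot\vec v=0\}\qquad\text{and}\qquad\{\vec x\in\Sigma\mid x_1=t\}
\]
have Lebesgue measure zero in $\Sigma$. Indeed, each is the zero set of an affine function that is non-zero at some vertex of $\Sigma$.

\subsection{Truncated threshold strategy}

The natural strategy attached to a vector $\vec v$ plays $C$ on the half-space $\vec x\cdot\vec v>0$. It jumps as $\vec v$ passes through $0$. However, it uses only the direction of $\vec v$, so the length is free to shrink the region where $C$ is played.

\begin{dfn}[Truncated threshold strategy]\label{dfn:truncated}
For $\vec v\in B$ and $\vec x\in\Sigma$, let
\[
    s^{\vec v}(\vec x):=
    \begin{cases}
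        C & \text{if } \vec x\cdot\vec v>0 \text{ and } x_1\leq\|\vec v\|,\\
        D & \text{otherwise.}
    \end{cases}
\]
\end{dfn}

When $\|\vec v\|=1$, the condition $x_1\leq\|\vec v\|$ always holds and nothing is truncated.

\begin{lemma}\label{lem:stable}
Fix $\vec v\in B$. For almost every $\vec x\in\Sigma$, the map $\vec w\mapsto s^{\vec w}(\vec x)$ is constant near $\vec v$.
\end{lemma}

\begin{proof}
If $\vec v\neq0$, almost every $\vec x$ has $\vec x\cdot\vec v\neq0$ and $x_1\neq\|\vec v\|$, and strict inequalities persist near $\vec v$. If $\vec v=0$, almost every $\vec x$ has $x_1>0$, and $s^{\vec w}(\vec x)=D$ whenever $\|\vec w\|<x_1$.
\end{proof}

\subsection{Existence of pure Bayesian Nash Equilibrium}

\begin{thm}\label{thm:main}
Every normalized uniform multigame $G_{m,n,2}$ with continuous type space and continuous prior (Definition~\ref{dfn:game}) has a pure Bayesian Nash Equilibrium made of truncated threshold strategies.
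\end{thm}

\begin{proof}
For $v=(\vec v_1,\dots,\vec v_n)\in B^n$, let each agent $k$ play $s^{\vec v_k}$, and let $\vec\delta_i(v)$ be the resulting threshold vector \eqref{eq:delta}. Since $p_i$ has a density, Lemma~\ref{lem:stable} and dominated convergence in \eqref{eq:utility} show that $\vec\delta_i$ is continuous. By the triangle inequality,
\begin{align}\label{eq:map}
    \vec v_i\longmapsto\frac{\vec v_i+\vec\delta_i(v)}{1+\|\vec\delta_i(v)\|}\qquad(i\in I)
\end{align}
maps $B^n$ into itself. Theorem~\ref{thm:brouwer} gives a fixed point, at which
\[
    \vec\delta_i=\|\vec\delta_i\|\,\vec v_i\qquad(i\in I).
\]
If $\vec\delta_i=0$, both actions are optimal for every type of agent $i$. Otherwise $\vec v_i=\vec\delta_i/\|\vec\delta_i\|$ is a unit vector, so agent $i$ plays $C$ exactly when $\vec\theta_i\cdot\vec\delta_i>0$. In both cases every type plays an optimal action.
\end{proof}

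\begin{corollary}[Theorems 3 and 4 of \citep{huot}]\label{cor:source}
A normalized uniform multigame $G_{m,n,2}$ with continuous type space and continuous prior that satisfies {\em (A)} or {\em (B)} has a pure Bayesian Nash Equilibrium.
\end{corollary}

\begin{proof}
Both cases are contained in Theorem~\ref{thm:main}.
\end{proof}

Under (B), one coordinate of $\vec\delta_i$ is an average of numbers of the same strict sign. Hence $\vec\delta_i\neq0$, and our equilibrium consists of ordinary half-space strategies, as in \citep{huot}. The convention $m\geq2$ loses nothing either. For $m=1$ the only type is an atom, which \citep{huot} excludes, and both statements are trivial: the equilibrium in (A) is already pure, and (B) gives everyone a dominant action.

The appeal to Brouwer's theorem is to be expected, since the statement under (B) already implies Nash's theorem for $n$-agent games with two actions. To see this, take such a game as the first local game, and let a second one pay $\varepsilon>0$ for $C$ and $0$ for $D$. Draw the types $(x,1-x)$ independently, with $x$ uniform on $[\frac12,1]$. In a pure equilibrium, let $q_i$ be the probability that $i$ plays $C$, and let $\Delta_i$ be its gain from $C$ against $q_{-i}$ in the first game. Then $q_i=1$ if $\Delta_i>0$, and $q_i=0$ if $\Delta_i<-\varepsilon$. Any limit point of $q$ as $\varepsilon\to0$ is a Nash Equilibrium of the first game.

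\subsection{Example}

The following game shows that, without truncation, half-space strategies would not suffice in Theorem~\ref{thm:main}. Take three agents with types $(x,1-x)$, $x\in[0,1]$, write $C=1$ and $D=-1$, and set
\[
    \vec u_1(a)=(a_1a_2,\;a_1a_3),\qquad \vec u_k(a)=(-a_1a_k,\;-a_1a_k)\quad(k=2,3).
\]
Each agent regards the other two types as independent. Agent 2 takes agent 1's $x$ to be uniform on $[\frac12,1]$, and agent 3 takes it to be uniform on $[0,\frac12]$. All other marginals are uniform on $[0,1]$.

Consider any equilibrium, pure or mixed. For $k=2,3$, let $y_k$ be agent 1's expectation of $a_k$, and let $z_k$ be agent $k$'s expectation of $a_1$. Agent $k$ earns $-a_kz_k$, and type $x$ of agent 1 earns $a_1g(x)$, where $g(x)=xy_2+(1-x)y_3$.

Suppose $g(\frac34)>0$. The affine function $g$ is then positive on more than half of $[\frac12,1]$, so $z_2>0$. This forces $y_2=-1$ and $g(\frac34)\leq-\frac12$, a contradiction. Reversing signs excludes $g(\frac34)<0$, and the same reasoning with agent 3 gives $g(\frac14)=0$. Thus $y_2=y_3=0$ and $\vec\delta_1=0$, so neither (A) nor (B) holds.

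Since agents 2 and 3 use both actions, $z_2=z_3=0$. In a pure equilibrium, agent 1 therefore plays $C$ on exactly half of $[0,\frac12]$ and half of $[\frac12,1]$. No single cutoff does this. The truncated strategy with $\vec v_1=\frac{3}{4\sqrt{10}}(3,-1)$ does, as it plays $C$ on $(\frac14,\frac34]$. Together with $\vec v_2=\vec v_3=(\frac12,0)$ it makes every agent indifferent, and so gives an equilibrium.

\section{Uniform multigames with finitely many actions}\label{sec:many}

With more actions, we compare them two at a time and play one that wins the most comparisons.

\begin{thm}\label{thm:many}
Every normalized uniform multigame with finite action sets, continuous type space and continuous prior (Definition~\ref{dfn:game}) has a pure Bayesian Nash Equilibrium.
\end{thm}

\begin{proof}
Order each $A_i$. Let $v$ consist of one vector $\vec v_{iab}\in B$ for each agent $i$ and each pair $a<b$ in $A_i$. At type $\vec\theta_i$, say that $a$ beats $b$ if $s^{\vec v_{iab}}(\vec\theta_i)=C$, and that $b$ beats $a$ otherwise. Let $s_i(\vec\theta_i)$ be the first action with the largest number of wins, and put
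\[
    \vec\delta_{iab}(v):=\overline{\vec u}_i(a,s_{-i})-\overline{\vec u}_i(b,s_{-i}).
\]
The actions played are determined by finitely many comparisons, so Lemma~\ref{lem:stable} and dominated convergence show that $\vec\delta_{iab}$ is continuous. Apply Theorem~\ref{thm:brouwer} to the map \eqref{eq:map}, with the index $iab$ in place of $i$. At a fixed point, $\vec\delta_{iab}=\|\vec\delta_{iab}\|\,\vec v_{iab}$ for all $i$ and $a<b$.

Fix a type $\vec\theta_i$. If $\vec\theta_i\cdot\vec\delta_{iab}\neq0$, then $\vec v_{iab}$ is the unit vector along $\vec\delta_{iab}$, so the better of $a$ and $b$ wins their comparison. Let $r$ be the number of actions that are not optimal for this type. An optimal action beats all $r$ of them, while each of them has at most $r-1$ wins. Hence $s_i(\vec\theta_i)$ is optimal.
\end{proof}

\section{Conclusion}

For normalized uniform multigames with finite action sets and continuous priors that do not depend on the agent's own type, one application of Brouwer's theorem yields a pure Bayesian Nash Equilibrium. Conditions (A) and (B) serve to avoid a vanishing threshold vector, and truncation makes this unnecessary. It extends the half-space strategies continuously from the unit sphere to the ball, and a fixed point can use the interior of the ball only when all of an agent's types are indifferent between the two actions being compared.

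\end{document}
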